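\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pv}{P^{\mathrm{var}}}
\newcommand{\Pb}{P^{\mathrm{bi}}}

\begin{document}

\title[SNP Data Under the Clockless Coalescent]
{Failures of Identifiability and Reconstructibility for SNP Data Under the Clockless Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multispecies coalescent without a molecular clock, the unrooted species tree is generically identifiable from site patterns and SVDQuartets estimates it consistently. We ask whether these results hold for SNP data, and show that both can fail. For every time-reversible DNA rate matrix with positive rates and any number $n\ge4$ of taxa, keeping only the variable sites, or only the biallelic sites, makes SVDQuartets positively misleading for some quartet on an open set of parameters. For four taxa under the Jukes-Cantor model, the error persists as the mutation rate tends to zero, and the topology is not even generically identifiable from biallelic sites. On the other hand, biallelic sites do identify every four-taxon topology under the TN93 model when the two purines have unequal frequencies and so do the two pyrimidines. When all variable sites are kept, deleting four rows of each flattening restores generic consistency for any number of taxa.
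\end{abstract}

\maketitle

\section{SNP data and the multispecies coalescent}

A species tree is usually estimated from sites scattered across the genome. Because of incomplete lineage sorting, these sites need not share one genealogy. The multispecies coalescent accounts for this by drawing a gene tree for each site and letting a substitution process run along it. The result is a probability distribution on site patterns, from which one hopes to recover the species tree.

In \cite{CK15}, Chifman and Kubatko show that when the species tree is equidistant, the $16\times16$ flattening of this distribution along a valid quartet split has rank at most $10$. Their method SVDQuartets \cite{CK14} selects the split whose flattening is nearest to rank $10$, and its consistency is proved in \cite{WK21}. In \cite{LK}, Long and Kubatko show that the rank bound survives when the clock is dropped and population sizes vary among branches. Allman, Long and Rhodes have since placed both results in a general theory of exchangeable models \cite{ALR23}. Other consistent methods for clockless trees use pairwise distances \cite{DNR15,ALR19} or linear invariants \cite{ZNM25}.

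These clockless results concern sites that are sampled without regard to their pattern. Very often, however, SVDQuartets is run on single nucleotide polymorphisms (SNPs). Constant sites are then absent, and usually so are sites with three or four nucleotides. Under a clock this does not affect the rank bound, which comes from a symmetry between two sister taxa that the selection of sites respects. In \cite[Section 4]{LK} it is asserted that the clockless results also carry over to SNPs, on the grounds that SNPs form a subset of the sites modeled. But without a clock, the symmetry appears only after a transition matrix is applied at one leaf, and this operation does not commute with discarding sites. To our knowledge, the consequences have not been examined.

In this paper, we show that the assertion is false. For every time-reversible rate matrix with positive rates and any number $n\geq4$ of taxa, there is an open set of parameters on which SVDQuartets, given more and more SNPs, rejects a true quartet with probability tending to one. Unlike classical long-branch attraction \cite{F78}, this does not require repeated substitutions at a site. For a Jukes-Cantor quartet with a single population size, we compute the boundary of the misleading region in a limit of rare mutation and long leaf edges. If one leaf edge on each side of the quartet is twice as long as the other, then every internal edge shorter than $0.099$ coalescent units is resolved incorrectly in this limit.

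We then ask whether another method could do better. For biallelic SNPs on four taxa under the Jukes-Cantor model, no method is consistent for generic parameters, since on an open set of parameters two topologies give exactly the same distribution. With a single population size, we determine which two topologies can be confused when the four singleton frequencies are distinct, and we find the sharp threshold for the confusion in a short-branch limit. We also give two positive results. Unequal base frequencies restore identifiability for four taxa under F81, HKY85 and TN93. If all variable sites are kept, a small change makes SVDQuartets generically consistent again.

For a single gene tree, the need to correct likelihoods for missing constant sites is well known \cite{Lewis01,TG17}. The closest work on identifiability is that of Allman, Holder and Rhodes \cite{AHR10}, who study variable and parsimony-informative characters without a coalescent process. They too examine a failure for four taxa, but for parsimony-informative data, where the singleton patterns are also lost. A bias of singular value scores in finite samples of unfiltered sites is discussed in \cite{FC16}. The bias found here remains with unlimited data.

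In Section \ref{sec:model}, we review the model and define its SNP distributions. In Section \ref{sec:svd}, we study SVDQuartets, and in Section \ref{sec:id}, identifiability from biallelic sites. Finally, in Section \ref{sec:concl}, we discuss the practical meaning of the results and the cases that remain open.

\section{The Clockless Coalescent}\label{sec:model}

\subsection{Coalescent Models and Allele Frequencies}

Let $S$ be a rooted binary species tree on $n\ge4$ taxa, with one lineage sampled from each. Each edge $e$ has a length $\tau_e>0$, and $S$ need not be equidistant. In an internal edge $e$, or in the infinite edge above the root, each pair of lineages coalesces at rate $1/\nu_e$. Thus $\nu_e$ is the length of a coalescent unit, which is $2N_e$ when time is measured in generations. Following \cite{LK}, we call this model the \emph{clockless $p$-coalescent}. It is the \emph{clockless coalescent} when all the $\nu_e$ have a common value $\nu$.

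A site evolves along its gene tree according to a stationary $4$-state Markov process with rate matrix $Q$. Throughout, $Q$ is general time-reversible (GTR) with positive off-diagonal entries and stationary distribution $\pi$. We write $P$ for the distribution of the site pattern, averaged over gene trees.

We will use the standard dual description of $P$ by allele frequencies; see \cite{EK93} for the diffusion and \cite{Stoltz21} for its use on species trees. The Wright-Fisher diffusion on probability row vectors $x\in\R^4$ has generator
$$
\mathcal{L}_\nu f=\frac1{2\nu}\sum_{i,j}x_i(\delta_{ij}-x_j)\,\partial_i\partial_jf+\sum_i(xQ)_i\,\partial_if .
$$
It converges to a unique stationary law. Draw a vector at the root of $S$ from the stationary law of the root population. Run the diffusion down the internal edges, independently after each branching, to obtain a vector $X_v$ at each internal vertex. If $v(x)$ is the parent of the leaf $x$ and $M_x=e^{\tau_xQ}$, then
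\begin{equation}\label{eq:dual}
P(i_1,\dots,i_n)=\E\prod_{x=1}^n\bigl(X_{v(x)}M_x\bigr)_{i_x}.
\end{equation}
The operator $\mathcal L_\nu$ preserves the finite-dimensional space of polynomial functions of degree at most $n$ on the simplex, and zero is a simple eigenvalue there. Hence $P$ is real analytic in the parameters, and it extends analytically to all real edge lengths.

\begin{lemma}\label{lem:support}
Let $X$ have the stationary law. If $f$ is a quadratic form with $f(X)=0$ almost surely, then $f=0$.
\end{lemma}

\begin{proof}
Stationarity and Euler's identity $\sum_i x_i\partial_if=2f$ give
$$
0=\E[\mathcal L_\nu(f^2)(X)]=\frac1\nu\sum_i\E\bigl[X_i\,(\partial_if(X))^2\bigr].
$$
The space of quadratic forms that vanish almost surely is therefore preserved by each operator $x_i\partial_i$, so it is spanned by monomials. But $\E[X_iX_j]$ is the probability that two lineages from one population have states $i$ and $j$, and this is positive.
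\end{proof}

\subsection{Models for SNP Data}

Let $\Pv$ be $P$ conditioned on at least two nucleotides appearing among the $n$ taxa. Let $\Pb$ be $P$ conditioned on exactly two appearing. For any of these distributions, $\Flat_{ab|cd}$ is the matrix whose entry in row $(i,j)$ and column $(k,l)$ is the probability that $a,b,c,d$ have states $i,j,k,l$.

The \emph{score} of a split is the Frobenius distance from its flattening to the matrices of rank at most $10$. Its square is the sum of the squares of the six smallest singular values. SVDQuartets chooses the split of least score for the empirical distribution. We say that it is \emph{positively misleading} for a quartet if, for the exact distribution, an invalid split has a strictly smaller score than the valid one. By continuity of singular values, the probability of choosing the valid split then tends to zero as independent sites accumulate.

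Several of our results concern four taxa under the clockless coalescent with the Jukes-Cantor model (JC69), which we call a \emph{JC quartet}. We take the off-diagonal entries of $Q$ to be $1/3$, so that lengths are in expected substitutions per site. Mutation is then parent independent, so the stationary diffusion is reversible \cite{EK93}. As in the pulley principle \cite{F81}, we may move the root in \eqref{eq:dual}. Thus $P$ depends only on $\nu$ and on the unrooted tree, with leaf edge lengths $\tau_a,\dots,\tau_d$ and internal edge length $t$. The vectors at the two ends of the internal edge are the values of a stationary diffusion at times $0$ and $t$.

Let $p_a$ be the probability that a site is biallelic with $a$ differing from the other three taxa. Let $p_{ab|cd}$ be the probability of a pattern $iijj$ with $i\ne j$, and define the other coordinates likewise. Each of these seven classes consists of twelve equally likely patterns. So two JC quartets have the same $\Pb$ exactly when their vectors $p\in\R^7$ are proportional.

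\begin{lemma}\label{lem:expand}
Consider a JC quartet with split $\sigma$, allowing $t=0$. Suppose that $\tau=\max_x\tau_x$ and $\omega=t+\nu$ are at most $1$, and put $y(t,\nu)=\frac\nu3e^{-t/\nu}$. For each taxon $x$ and each of the three splits $ab|cd$,
\begin{align*}
p_x&=\tau_x+m_x+O\bigl((\tau+\omega)^2\bigr),\\
p_{ab|cd}&=y(t,\nu)+t\,\one[\sigma=ab|cd]+\tfrac13(\tau_a\tau_b+\tau_c\tau_d)+O\bigl(\omega(\tau+\omega)+\tau^3\bigr).
\end{align*}
Here $m_x=O(\omega)$ is a homogeneous function of degree one of $(t,\nu)$, and the implied constants are absolute.
\end{lemma}

\begin{proof}
First fix an unrooted gene tree with leaf edge lengths $L_x$, internal edge length $L_0$ and total length $L$. Its pattern probabilities have bounded derivatives of each order in these lengths. Counting histories with at most two substitutions, the class of $x$ has probability $L_x+O(L^2)$, and the class $ab|cd$ has probability
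$$
L_0\,\one[\text{the gene tree has split }ab|cd]+\tfrac13(L_aL_b+L_cL_d)+O(L_0L+L^3).
$$
Now root the species tree at one end of its internal edge. The joint law of $L_0$ and the $L_x-\tau_x$ depends only on $(t,\nu)$ and scales linearly with them, and their $k$th moments are $O(\omega^k)$. Put $m_x=\E[L_x-\tau_x]$. It remains to compute $m_\rho=\E[L_0\one[\text{the gene tree has split }\rho]]$.

A split $\rho\neq\sigma$ requires all four lineages to enter the root population, which has probability $e^{-t/\nu}$. Let $T_3$ and $T_2$ be the times then spent with three and two lineages, with means $\nu/3$ and $\nu$. We have $L_0=T_3+2T_2$ with probability $1/3$ and $L_0=T_3$ otherwise. So $L_0$ has conditional mean $\nu$, and $m_\rho=y(t,\nu)$ by symmetry.

Finally, let $\sigma=ab|cd$. The expected distance between two leaves in the gene tree exceeds their distance in the species tree by $2\nu$. Therefore
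$$
2(m_{ab|cd}-m_{ac|bd})=\E[\operatorname{dist}(a,c)+\operatorname{dist}(b,d)-\operatorname{dist}(a,b)-\operatorname{dist}(c,d)]=2t. \qedhere
$$
\end{proof}

\section{Reconstructibility from SNP Data}\label{sec:svd}

\subsection{Inconsistency of SVDQuartets}

Our first result shows that any difference between two leaf edge lengths, however small, can be enough to mislead the method.

\begin{thm}\label{thm:mislead}
Let $S$ be an $n$-leaf species tree displaying $ab|cd$, under the clockless $p$-coalescent. Fix any GTR matrix with positive rates, any population sizes, and any leaf edge lengths with $\tau_a=\tau_c>\tau_b=\tau_d$. If all internal edges are sufficiently short, then SVDQuartets is positively misleading for $\{a,b,c,d\}$ under both $\Pv$ and $\Pb$. The same holds on an open neighborhood of each such parameter point.
\end{thm}

\begin{proof}
The scores are continuous in the parameters. It therefore suffices to show that when all internal edges have length zero, $\Flat_{ac|bd}$ has rank at most $10$ and $\Flat_{ab|cd}$ has rank at least $12$. In this case all the $X_v$ in \eqref{eq:dual} equal one stationary vector $X$. Both SNP distributions are invariant under exchanging $a$ and $c$, so rows $(i,j)$ and $(j,i)$ of $\Flat_{ac|bd}$ agree. This gives the first bound.

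For the second, put $Y=XM_a$ and $Z=XM_b$. Then $Y=ZM$, where $M=e^{(\tau_a-\tau_b)Q}$ has positive entries.

Consider first $\Pb$, and the $12\times12$ submatrix of $\Flat_{ab|cd}$ indexed by pairs of distinct states. It is block diagonal. Up to a positive factor, the block for $\{i,j\}$ is
$$
\E\left[W_{ij}\begin{pmatrix}Y_iZ_j\\ Y_jZ_i\end{pmatrix}\begin{pmatrix}Y_iZ_j& Y_jZ_i\end{pmatrix}\right],
\qquad
W_{ij}=\prod_{x\notin\{a,b,c,d\}}\bigl((XM_x)_i+(XM_x)_j\bigr)>0 .
$$
The quadratic form $(zM)_iz_j$ contains $z_j^2$ but not $z_i^2$, and the reverse holds for $(zM)_jz_i$. These forms are thus linearly independent. Since $M_b$ is invertible, Lemma \ref{lem:support} shows that each block is positive definite, and the rank is at least $12$.

Now consider $\Pv$. Its flattening is a positive multiple of $F-F_0$, where $F=\Flat_{ab|cd}(P)$. The matrix $F_0$ is zero except for the four positive entries $P(i,\dots,i)$ in positions $((i,i),(i,i))$. Identify $\R^{16}$ with the $4\times4$ matrices. The image $U_0$ of $F_0$ consists of the diagonal matrices. The matrix $F$ is the second moment matrix of $Y^TZ=M_a^TX^TXM_b$, so by Lemma \ref{lem:support} its image is the $10$-dimensional space
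$$
U=\{M_a^T\Sigma M_b:\Sigma=\Sigma^T\}.
$$
A diagonal matrix $\Delta$ lies in $U$ exactly when $\Delta M$ is symmetric. Since $M$ is positive and reversible, this means that $\Delta$ is a multiple of $\diag(\pi)$. Hence $\dim(U\cap U_0)=1$ and $\dim(U+U_0)=13$.

The matrix $F$ maps $\ker(F-F_0)$ into $U\cap U_0$. The kernel of this restriction is $\ker F\cap\ker F_0=(U+U_0)^\perp$, which has dimension $3$. Thus $\dim\ker(F-F_0)\le4$, as required.
\end{proof}

One might hope that the misleading region becomes negligible when mutations are rare. The next theorem shows that its width in coalescent units does not tend to zero.

\begin{thm}\label{thm:zone}
Fix $r>1$ and $T>0$, and consider the JC quartet with split $ab|cd$ and
$$
t=T\nu,\qquad \tau_a=\tau_c=r\Lambda\nu,\qquad\tau_b=\tau_d=\Lambda\nu .
$$
Define $h$, $\gamma$ and $T^*>0$ by
$$
h=\frac{2(r-1)^2}{(r+1)^2+2(r-1)^2},\qquad\gamma=1-2h,\qquad
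T^*e^{T^*}=\frac{2h}3\max\left\{\frac1{\sqrt2},\frac{2\gamma}{1+\gamma^2}\right\}.
$$
For each sufficiently large $\Lambda$, and then for all sufficiently small $\nu$, the following hold under both $\Pv$ and $\Pb$.
\begin{enumerate}
\item If $T<T^*$, then SVDQuartets is positively misleading.
\item If $T>T^*$, then the valid split has the strictly smallest score.
\end{enumerate}
\end{thm}

\begin{proof}
We first decompose $\Flat_{ab|cd}(\Pb)$ for an arbitrary vector $p$, ignoring a positive factor common to the three splits. Write $s_\pm=p_{ac|bd}\pm p_{ad|bc}$, and again view the flattening as an operator on $4\times4$ matrices.

For a unit vector $v\in\R^4$ with sum zero, take the three matrices $\diag(v)$, the matrix with zero diagonal and other entries $(v_i+v_j)/2$, and the matrix with entries $(v_i-v_j)/\sqrt8$. These are orthonormal. Take also the identity and the matrix with zero diagonal and all other entries one, each normalized to unit length. On these two subspaces the flattening acts by
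$$
B=\begin{pmatrix}
-p_{ab|cd}&p_c+p_d&\sqrt2(p_d-p_c)\\
p_a+p_b&s_+&0\\
\sqrt2(p_b-p_a)&0&s_-
\end{pmatrix},\quad
B'=\begin{pmatrix}3p_{ab|cd}&\sqrt3(p_c+p_d)\\ \sqrt3(p_a+p_b)&s_+\end{pmatrix}.
$$
Three orthonormal choices of $v$ give three copies of $B$. The orthogonal complement of all these subspaces consists of the matrices with zero diagonal and zero row and column sums. There the flattening acts as $s_+$ on the symmetric matrices (dimension $2$) and as $s_-$ on the antisymmetric ones (dimension $3$).

Divide by $\nu$ and let $\nu\to0$. By Lemma \ref{lem:expand}, the coordinates of the splits become $T+e^{-T}/3$ for the valid split and $e^{-T}/3$ for the other two. The singleton coordinates become $r\Lambda$ or $\Lambda$, plus constants independent of $\Lambda$. Sites with more than two nucleotides have probability $O(\nu^2)$, so $\Pv$ has the same limit.

Now let $\Lambda\to\infty$. Both $B/\Lambda$ and $B'/\Lambda$ tend to matrices of rank two. Dividing $|\det B|$ by the two large singular values of $B$ shows that the third tends to
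$$
s_0=\lim_{\Lambda\to\infty}\frac{\bigl|(p_a+p_b)(p_c+p_d)s_-+2(p_b-p_a)(p_d-p_c)s_+\bigr|}
{\sqrt{(p_a+p_b)^2+2(p_b-p_a)^2}\,\sqrt{(p_c+p_d)^2+2(p_d-p_c)^2}} .
$$
We have $|s_-|\le s_+$, and so $s_0\le s_+$ by the Cauchy-Schwarz inequality. The squared score therefore tends to $3(s_-^2+s_0^2)$.

Apply this with the taxa in the orders $(a,b,c,d)$, $(a,c,b,d)$ and $(a,d,c,b)$. With $H=\frac23he^{-T}$, the three values of $s_-^2+s_0^2$ are
$$
H^2,\qquad 2T^2,\qquad T^2+(H-\gamma T)^2 .
$$
The second minus the first has the sign of $T-H/\sqrt2$. The third minus the first has the sign of $T-2\gamma H/(1+\gamma^2)$. Both claims follow.
\end{proof}

\begin{ex}
For $r=2$ we have $T^*e^{T^*}=28/255$, so $T^*\approx0.0994$. For $r=3$ we have $T^*e^{T^*}=\sqrt2/9$, so $T^*\approx0.137$. In this limit every SNP arises from a single substitution, and the valid split is the most frequent of the three informative classes. The information is thus present in the data, but the score misreads it.
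\end{ex}

\subsection{A Correction for Variable Sites}

Let the \emph{trimmed flattening} be the $12\times16$ matrix obtained by deleting the four rows $(i,i)$. The idea of using only entries unaffected by constant sites comes from work of Allman and Rhodes on invariable sites \cite{AR08}.

\begin{thm}\label{thm:trim}
Fix an $n$-leaf species tree, a GTR matrix with positive rates, and the population sizes. The trimmed flattening of $\Pv$ has rank at most $10$ for every valid quartet split. For almost all edge lengths, it has rank $12$ for every invalid split. For these edge lengths, SVDQuartets with trimmed flattenings consistently estimates every quartet, and hence the unrooted species tree.
\end{thm}

\begin{proof}
A site at which $a$ and $b$ differ is variable. So the trimmed flattenings of $\Pv$ and $P$ are proportional, and we may work with $P$.

Let $ab|cd$ be valid. We may assume that $(a,b)$ is a cherry of the induced rooted tree, with common ancestor $u$. Given $X_u$, the states of $a$ and $b$ are independent of those of $c$ and $d$, and the probability of the pair $(i,j)$ is a quadratic form in $X_u$. Row $(i,j)$ depends linearly on this form, so the rank is at most $10$, as in \cite[Theorem 3.4]{LK}.

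Choose an edge $e$ ancestral to $a$ and $b$ but not to $c$ or $d$, and set all other edge lengths to zero. As $\tau_e\to\infty$, both invalid flattenings tend to $\E[X^TX]\otimes\E[X'^TX']$, where $X$ and $X'$ are stationary for $e$ and for the root population. This matrix is positive definite by Lemma \ref{lem:support}. The determinant of each invalid flattening is thus a nonzero analytic function of the edge lengths, and it vanishes only on a null set. Off this set all sixteen rows are independent, and so are the twelve that we keep. Consistency follows from continuity of singular values.
\end{proof}

\section{Identifiability from Biallelic SNPs}\label{sec:id}

Theorem \ref{thm:trim} uses sites with three and four nucleotides. We now ask what can be learned without them. Throughout this section $n=4$. As in \cite{LK}, the unrooted topology is \emph{generically identifiable} if, for each rooted tree, the parameters whose distribution also arises from a different unrooted topology form a null set.

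\subsection{Non-identifiability Under the Jukes-Cantor Model}

Let $D_{xy}$ be the probability that a site is biallelic and that $x$ and $y$ differ there. For example, $D_{ab}=p_a+p_b+p_{ac|bd}+p_{ad|bc}$. Define the cubic form
$$
\Phi(a,b,c,d)=\det\begin{pmatrix}
1&D_{ab}+D_{cd}&D_{ab}D_{cd}\\
1&D_{ac}+D_{bd}&D_{ac}D_{bd}\\
1&D_{ad}+D_{bc}&D_{ad}D_{bc}
\end{pmatrix}.
$$
Its sign is determined by $\Pb$. Exchanging two taxa exchanges two rows, so $\Phi$ is alternating in the taxa. It is also unchanged when a constant is added to all six $D_{xy}$, and this will remove the unknown probability of a constant site.

\begin{lemma}\label{lem:sign}
For a JC quartet with split $ab|cd$ and $t>0$, the four numbers
$$
(\tau_a-\tau_b)(\tau_c-\tau_d),\qquad(p_a-p_b)(p_c-p_d),\qquad p_{ac|bd}-p_{ad|bc},\qquad\Phi(a,b,c,d)
$$
have the same sign. At $t=0$ we have $\Phi=0$, and $\partial\Phi/\partial t>0$ there if $(\tau_a-\tau_b)(\tau_c-\tau_d)>0$.
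\end{lemma}

\begin{proof}
Number the states $1,\dots,4$. Let $X$ and $X'$ be the frequency vectors at the vertices adjacent to $a,b$ and to $c,d$. Put $s=X_1+X_2$ and $\delta=X_1-X_2$, and define $s'$ and $\delta'$ likewise. The pair $(X,X')$ is exchangeable by reversibility. With $\alpha=e^{-4t/3}$,
\begin{equation}\label{eq:linear}
\E[\delta'\mid X]=\alpha\delta,\qquad \E[s'\mid X]=\alpha s+\tfrac12(1-\alpha).
\end{equation}
Put $\beta_x=\frac12(e^{4\tau_x/3}-1)>0$. Given $X$, leaf $a$ has state $i$ with probability $e^{-4\tau_a/3}(X_i+\beta_a/2)$, and similarly for the other leaves.

Sum $P$ over the patterns in $\{1,2\}^4$, with a minus sign when $x$ and $y$ differ. By symmetry among the six pairs of nucleotides, the result is $P(\{1,2\}^4)-D_{xy}/3$. By \eqref{eq:dual} it also equals $e^{-4(\tau_a+\tau_b+\tau_c+\tau_d)/3}q_{xy}$, where
$$
q_{ac}=\E[\delta(s+\beta_b)\,\delta'(s'+\beta_d)],\qquad
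q_{ab}=\E[\delta^2(s'+\beta_c)(s'+\beta_d)],
$$
and the other four are analogous. Set
$$
V=\E[\delta^2],\qquad\mu=\E[\delta^2s]/V,\qquad g_x=\beta_x+\mu,\qquad\zeta=\E[\delta(s-\mu)\,\delta'(s'-\mu)].
$$
Here $V>0$ by Lemma \ref{lem:support}, and $g_x>0$. By \eqref{eq:linear} and exchangeability, $\E[\delta\delta']=\alpha V$ and $\E[\delta(s-\mu)\delta']=\E[\delta\delta'(s'-\mu)]=0$. Hence the numbers $u_{xy}=(q_{xy}-\zeta)/(\alpha V)$ satisfy
\begin{equation}\label{eq:cross}
u_{ac}=g_bg_d,\qquad u_{bd}=g_ag_c,\qquad u_{ad}=g_bg_c,\qquad u_{bc}=g_ag_d .
\end{equation}
The same identities give $\E[\delta s\,\delta's']=\zeta+\alpha V\mu^2$. Expanding $q_{ab}$ and using \eqref{eq:linear} and exchangeability once more, we obtain
$$
\alpha V(u_{ab}-g_cg_d)=(1-\alpha)V\Bigl(\beta_c\beta_d+\tfrac12(\beta_c+\beta_d)\Bigr)+\tfrac12\,\E\bigl[(\delta s'-\delta's)^2\bigr].
$$
There is a similar formula for $u_{cd}-g_ag_b$. It follows that $\eta=u_{ab}u_{cd}-g_ag_bg_cg_d$ vanishes at $t=0$, and that for $t\geq0$,
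\begin{equation}\label{eq:eta}
\eta\ge(e^{4t/3}-1)\,g_ag_b\beta_c\beta_d .
\end{equation}

We have shown that $D_{xy}=C_0-Cu_{xy}$, where $C_0$ and $C>0$ do not depend on the pair $x,y$. Substituting \eqref{eq:cross} gives
\begin{align*}
2(p_a-p_b)&=D_{ac}+D_{ad}-D_{bc}-D_{bd}=C(g_a-g_b)(g_c+g_d),\\
2(p_c-p_d)&=D_{ac}+D_{bc}-D_{ad}-D_{bd}=C(g_c-g_d)(g_a+g_b),\\
2(p_{ac|bd}-p_{ad|bc})&=D_{ad}+D_{bc}-D_{ac}-D_{bd}=C(g_a-g_b)(g_c-g_d),\\
\Phi(a,b,c,d)&=C^3\eta\,(g_a-g_b)(g_c-g_d).
\end{align*}
Since $g_x-g_y$ has the sign of $\tau_x-\tau_y$, the lemma follows from \eqref{eq:eta}.
\end{proof}

\begin{thm}\label{thm:which}
Suppose that the four singleton probabilities of a JC quartet are distinct, and label the taxa so that $p_1>p_2>p_3>p_4$.
\begin{enumerate}
\item If the split is $13|24$, then $\Phi(1,2,3,4)<0$. Otherwise $\Phi(1,2,3,4)>0$.
\item If the split is $12|34$, then $p_{13|24}>p_{14|23}$.
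\end{enumerate}
In particular, if two JC quartets with different splits share this $\Pb$, then their splits are $12|34$ and $14|23$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:sign} with $(a,b,c,d)$ equal to $(1,2,3,4)$, $(1,3,2,4)$ or $(1,4,2,3)$, according to the split. In each case $(p_a-p_b)(p_c-p_d)>0$, and only the second of these permutations is odd.
\end{proof}

The remaining ambiguity does occur. We first locate it for short branches. The ratio $t_0/\nu_0$ below is unrestricted, so discordant gene trees may be as rare as we wish in the true model.

\begin{thm}\label{thm:mimic}
Fix $\ell_1>\ell_2>\ell_3>\ell_4>0$ and $t_0,\nu_0>0$, and put
$$
t^*=\tfrac13(\ell_1-\ell_2)(\ell_3-\ell_4).
$$
Consider the JC quartet with split $14|23$ and parameters $\tau_i=\varepsilon\ell_i$, $t=\varepsilon^2t_0$ and $\nu=\varepsilon^2\nu_0$. The following hold for all sufficiently small $\varepsilon>0$.
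\begin{enumerate}
\item If $t_0<t^*$, then a JC quartet with split $12|34$ has exactly the same $\Pb$. Moreover, every vector in a neighborhood of $p$ in $\R^7$ is proportional to the vector of such a quartet.
\item If $t_0>t^*$, then no JC quartet with another split has the same $\Pb$.
\end{enumerate}
\end{thm}

\begin{proof}
Abbreviate the three splits as $12$, $13$ and $14$, and put $w_{ab|cd}(\ell)=\frac13(\ell_a\ell_b+\ell_c\ell_d)$. Then $w_{12}>w_{13}>w_{14}$ and $w_{13}-w_{14}=t^*$. For a quartet with any split $\sigma$, scaled by $\varepsilon$ as in the statement, and for $k>0$, define
$$
\Psi_\sigma^\varepsilon(k,\ell,t_0,\nu_0)=k\left(\frac{p_1}\varepsilon,\dots,\frac{p_4}\varepsilon,\frac{p_{12}}{\varepsilon^2},\frac{p_{13}}{\varepsilon^2},\frac{p_{14}}{\varepsilon^2}\right).
$$
By Lemma \ref{lem:expand}, as $\varepsilon\to0$ this map converges uniformly on compact sets to
$$
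\Psi_\sigma^0(k,\ell,t_0,\nu_0)=k\Bigl(\ell,\ \bigl(y(t_0,\nu_0)+t_0\one[\rho=\sigma]+w_\rho(\ell)\bigr)_{\rho=12,13,14}\Bigr).
$$
If $t_0>t^*$, then for small $\varepsilon$ the given quartet has $p_1>p_2>p_3>p_4$ and $p_{14}>p_{13}$. Theorem \ref{thm:which} excludes both other splits, which proves (2).

Suppose that $t_0<t^*$, and let $z^0=\Psi^0_{14}(1,\ell,t_0,\nu_0)$. For $z$ near $z^0$ we solve $\Psi^0_{12}(k,\ell',t',\nu')=z$. With $w_\rho=w_\rho(z_1,\dots,z_4)$ and $y'=y(t',\nu')$, the solution is
\begin{equation}\label{eq:inverse}
\begin{gathered}
\frac1k=\frac{z_{13}-z_{14}}{w_{13}-w_{14}},\qquad
\ell_i'=\frac{z_i}k,\qquad
ky'=z_{13}-\frac{w_{13}}k,\\
kt'=z_{12}-z_{13}-\frac{w_{12}-w_{13}}k .
\end{gathered}
\end{equation}
At $z^0$ these formulas give
$$
\frac1k=1-\frac{t_0}{t^*}>0,\qquad
ky'=y(t_0,\nu_0)+\frac{t_0}{t^*}w_{13}>0,\qquad
kt'=\frac{t_0}{t^*}(w_{12}-w_{13})>0 .
$$
The function $\nu'\mapsto y(t',\nu')$ increases from $0$ to $\infty$, so $\nu'>0$ is determined continuously by $(t',y')$. We thus have a continuous right inverse $R$ of $\Psi^0_{12}$, with values in the positive parameters, on a closed ball $\mathcal B$ of some radius $2\theta$ about $z^0$.

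For small $\varepsilon$, the map $\Psi^\varepsilon_{12}\circ R$ moves each point of $\mathcal B$ by at most $\theta$. If $|z-z^0|\le\theta$, then $x\mapsto z+x-\Psi_{12}^\varepsilon(R(x))$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, so $z$ lies in the image of $\Psi^\varepsilon_{12}$. For small $\varepsilon$, the point $\Psi_{14}^\varepsilon(1,\ell,t_0,\nu_0)$ is at distance less than $\theta$ from $z^0$. This proves (1).
\end{proof}

\begin{ex}
Take $\ell=(6,3,2,1)$, so that $t^*=1$, and take $t_0=1/2$. With $y=y(t_0,\nu_0)$, the limiting vector for the split $14|23$ is
$$
\bigl(6,3,2,1,\ y+\tfrac{20}3,\ y+5,\ y+\tfrac92\bigr).
$$
The split $12|34$ with $\ell'=\ell/2$, $t'=5/12$ and $y'=y/2+5/4$ gives exactly half of this vector. The second tree has fewer parallel substitutions and more incomplete lineage sorting. The proportion of constant sites would separate the two explanations, but it has been discarded.
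\end{ex}

The ambiguity is not confined to short leaf edges or small populations.

\begin{thm}\label{thm:everywhere}
For almost every $(\tau_1,\dots,\tau_4,\nu)$ with $\tau_1>\tau_2>\tau_3>\tau_4>0$ and $\nu>0$, the following holds for all sufficiently small $t>0$. The JC quartet with these parameters and split $12|34$ has the same $\Pb$ as some JC quartet with split $14|23$, and the same is true with the two splits exchanged.
\end{thm}

\begin{proof}
For each of the two splits $\sigma$, let $G_\sigma(k,\tau_1,\dots,\tau_4,\nu,t)=kp\in\R^7$, extended analytically to all real $t$. At $t=0$ both maps restrict to the same analytic map $G_*$ of six positive variables.

We claim that $dG_*$ has rank $6$ almost everywhere. In the preceding proof, set the internal edge length to zero and omit the coordinate $z_{12}$. The first line of \eqref{eq:inverse} is then a continuous right inverse of the limiting map near the image of $(1,\ell,0,\nu_0)$. By the same fixed point argument, the image of $G_*$ has a projection to $\R^6$ with nonempty interior. Sard's theorem gives a point of rank $6$, and analyticity gives the claim. The rank does not depend on $k$.

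Fix a point of rank $6$ with $\tau_1>\dots>\tau_4$, and regard $\Phi=\Phi(1,2,3,4)=\Phi(1,4,2,3)$ as a function on $\R^7$. By Lemma \ref{lem:sign}, for both splits $\Phi\circ G_\sigma$ vanishes on $t=0$ and has positive $t$-derivative at our point. Hence $dG_\sigma$ has rank $7$ there, and $\Phi\circ G_\sigma$ has the sign of $t$ nearby. Both maps are therefore local diffeomorphisms, and each carries the side $t>0$ onto the side $\Phi>0$ near their common image point.
\end{proof}

\begin{cor}\label{cor:nonid}
Under JC69, the unrooted topology of a four-taxon species tree is not generically identifiable from $\Pb$, for either the clockless coalescent or the clockless $p$-coalescent. In both models, every rooted four-taxon tree has a nonempty open set of parameters whose distributions also arise from a different unrooted topology.
\end{cor}

\begin{proof}
Label the given tree so that its split is $14|23$. By Theorem \ref{thm:mimic}(1), there is a parameter point, with equal population sizes, whose vector $p$ has a neighborhood consisting of multiples of vectors for the split $12|34$. In either model $p$ is continuous in the parameters, so the preimage of this neighborhood is the required set.
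\end{proof}

\subsection{Identifiability with Unequal Base Frequencies}

In the TN93 model, $Q_{ij}/\pi_j$ takes one value for transitions between the purines $A,G$, one for transitions between the pyrimidines $C,T$, and one for all transversions. The models F81 and HKY85 are submodels. We use contrasts of the kind introduced by Lake \cite{Lake87} and applied under the coalescent in CASTER \cite{ZNM25}. They ordinarily involve sites with three and four nucleotides. The additional observation here is that unequal base frequencies allow them to be computed from biallelic sites.

\begin{thm}\label{thm:tn93}
Consider four taxa under the clockless $p$-coalescent with the TN93 model and positive rates, with all numerical parameters unknown. If $\pi_A\neq\pi_G$ and $\pi_C\ne\pi_T$, then $\Pb$ determines the unrooted topology, for all edge lengths and population sizes. In particular, the topology is generically identifiable from $\Pb$ under F81, HKY85 and TN93.
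\end{thm}

\begin{proof}
Let $\one_R$ and $\one_Y$ be the indicators of the purines and the pyrimidines, and put
$$
\rho=\frac{\pi_A}{\pi_A+\pi_G},\qquad\rho'=\frac{\pi_C}{\pi_C+\pi_T},\qquad f=\one_A-\rho\one_R,\qquad g=\one_C-\rho'\one_Y .
$$
Then $f$ and $g$ are eigenvectors of $Q$, with eigenvalues $-\lambda$ and $-\lambda'$ say, and $fg=0$ pointwise.

The functions that are constant on $\{A,G\}$ form the orthogonal complement of $f$ in $L^2(\pi)$. This space is closed under products and is preserved by $Q$. Suppose that we apply $f$ at one leaf and functions from this space at all the others. Rooting a gene tree at the first leaf shows that the expectation of the product is zero. The same holds for $g$ and $\{C,T\}$.

Now $\one_A=\rho\one_R+f$ and $\one_G=(1-\rho)\one_R-f$. It follows that $P(ACCC)/P(GCCC)=\rho/(1-\rho)$. So $\Pb$ determines $\rho$, and similarly $\rho'$. Write $K(ab,cd)$ for the expectation of the product with $f$ applied at $a,b$ and $g$ at $c,d$. Define
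$$
\chi_A=(1-\rho)^2,\qquad\chi_G=-\rho^2,\qquad\chi_C=(1-\rho')^2,\qquad\chi_T=-\rho'^2 .
$$
In $\chi_A\one_A\otimes\one_A+\chi_G\one_G\otimes\one_G$, the terms $\one_R\otimes\one_R$ cancel and $f\otimes f$ has coefficient $1-2\rho$. The terms with a single $f$ contribute nothing when the other two leaves carry pyrimidine indicators. Arguing in the same way at $c$ and $d$ gives
$$
\sum_{i\in\{A,G\}}\ \sum_{j\in\{C,T\}}\chi_i\chi_j\,P(iijj)=(1-2\rho)(1-2\rho')\,K(ab,cd).
$$
By hypothesis $\rho,\rho'\ne1/2$. Thus $\Pb$ determines, up to a common positive factor, the three numbers
$$
J(ab|cd)=K(ab,cd)\,K(cd,ab).
$$
We show that $J$ is strictly largest at the valid split.

Consider a gene tree with split $ab|cd$ and positive internal edge, and let $\xi,\xi'$ be the states at the ends of that edge. Its contribution to $K(ab,cd)$ is a positive multiple of $\E[f(\xi)^2g(\xi')^2]>0$, and likewise for $K(cd,ab)$. It contributes zero to the other four values of $K$, since $fg=0$.

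We may take $S$ to be $((a,b),(c,d))$ or $(((a,b),c),d)$. Let $\mathcal E$ be the event that no coalescence occurs in an edge immediately above a cherry of $S$. Let $K_{\mathcal E}\geq0$ be the contribution of this event to $K$, and let $J_{\mathcal E}$ be the corresponding product.

On $\mathcal E$, remove from each lineage its passage through its leaf edge and through the edge above its cherry, if it has one. Removing a fixed length $l$ from one lineage multiplies all three values of $J_{\mathcal E}$ by $e^{(\lambda+\lambda')l}$, because that leaf receives $f$ in one factor and $g$ in the other. After the removal, $a$, $b$ and $c$ start at the same point of $S$ and are exchangeable. Hence the three values of $J_{\mathcal E}$ are equal.

The complement of $\mathcal E$ has positive probability, and on it the gene tree has split $ab|cd$. It adds a positive amount to both factors of $J(ab|cd)$ and nothing to the others. Therefore $J(ab|cd)>J(ac|bd)=J(ad|bc)$.
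\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the rank condition behind SVDQuartets, which tolerates either the loss of the clock or the restriction to SNPs, does not tolerate both. The theorems of \cite{LK} for unfiltered sites are not affected. By Theorem \ref{thm:zone}, a low mutation rate gives no protection, and a twofold difference in leaf edge lengths can overturn an internal edge of nearly a tenth of a coalescent unit. Short internal edges are the usual reason for choosing a coalescent method.

When the clock is in doubt, the simplest remedy is to keep all sites. If constant sites were never recorded but multiallelic sites were, Theorem \ref{thm:trim} gives a generically consistent method at no extra computational cost. We have not studied its accuracy on finite samples, where the rarity of multiallelic sites may matter. If only biallelic sites remain, Corollary \ref{cor:nonid} shows that the difficulty can lie in the data themselves. It then applies equally to likelihood and Bayesian methods that condition correctly on how the sites were selected.

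Two questions about biallelic data are left open. For four taxa we have settled generic identifiability under JC69, F81, HKY85 and TN93, but not under K2P, K3P or the full GTR model. For five or more taxa, Theorem \ref{thm:mislead} applies, but we have not determined whether the tree is generically identifiable. The usual reduction to quartets is not available, since a site that is biallelic on four taxa may be discarded because of a fifth.

\end{document}
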